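\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\journal{ArXiv}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of a Consensus Theorem for Opinion Dynamics in Two-Layer Multiplex Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider opinion averaging on a directed two-layer network whose first layer is always active and whose second layer is active at even time steps. Agents may place no weight on their own opinions. Talebi, Haeri Boroujeni, and Razi proved that consensus is reached if the closed classes of the first layer are aperiodic and a certain augmentation of that layer has a directed spanning tree. We give a short, self-contained proof of their theorem under the same assumptions. It follows the influence of the root of the tree forward in time and applies one observation twice: once this influence enters an aperiodic class of the first layer, it is present at all sufficiently late times everywhere downstream. An elementary contraction then gives consensus, and the description of the limit, with or without a leader, follows in a few lines. Under the same assumptions on the layers, the argument also applies when each link of the second layer is activated with bounded gaps and the weights of active links are bounded away from zero.
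\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Introduction}

People exchange opinions through several channels, and they use some channels more often than others. A multiplex network represents each channel by a directed graph, or layer, on a common set of agents. When the agents repeatedly average the opinions that they hear, the first question is whether they come to agree.

Talebi, Haeri Boroujeni, and Razi \cite{talebi2024multiplex} studied this question for two layers, of which the first is always active and the second is active at every other step. Their agents need not have self-loops. An agent may therefore forget what it has heard before it can pass it on, and a spanning tree in the union of the layers does not guarantee consensus. Their main result (Lemma 1 and Proposition 1 of \cite{talebi2024multiplex}) shows that consensus is reached if the closed classes of layer 1 are aperiodic and an augmentation $\tilde{\mathcal{G}}$ of layer 1 has a spanning tree (Assumption~\ref{as:main} below). It also identifies the agents whose initial opinions determine the limit.

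The proof in \cite{talebi2024multiplex} has three stages. The first builds a graph with two copies of each agent, one for each parity of time. By tracing walks backwards from every agent and recording the agents that are reached in both copies, it shows that the two-step transition matrix has a single closed class. The second stage is a separate argument, based on a primitive submatrix, that this class is aperiodic. The third invokes the limit theorem for reducible Markov chains.

In this paper, we prove the same result by following a single trajectory forward in time. We give opinion $1$ to the root of $\tilde{\mathcal{G}}$ and opinion $0$ to everyone else, and ask only which agents \emph{ever} hold a positive opinion. This property passes along every link of $\tilde{\mathcal{G}}$, so all agents have it. The observation that carries it along the added links then shows that all opinions are eventually positive at the same time (Lemma~\ref{lem:spread}), and an elementary contraction gives consensus. There is no doubled graph, no invariant involving both parities, and no appeal to a limit theorem. Uniqueness and aperiodicity of the closed class are read off from the limit instead of being established beforehand.

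Related work is reviewed next, and Section~\ref{sec:model} states the model. Section~\ref{sec:convergence} contains the new proof. Section~\ref{sec:rate} recovers the convergence rate, Section~\ref{sec:schedules} applies the proof to other activation schedules, and Section~\ref{sec:conclusions} concludes.

\subsection{Related Work}

Repeated averaging as a model of opinion formation goes back to DeGroot \cite{degroot1974}, and its interpretation as best-response play in a coordination game appears in \cite{ghaderi2014}. DeGroot's criterion for consensus is that some power of the weight matrix has a positive column. The contraction behind this criterion is due to Markov (see \cite{seneta2006}), and we reproduce it in \eqref{eqn:contraction}. For time-varying networks in which every agent has a self-loop, consensus under joint connectivity conditions is proved in \cite{jadbabaie2003,ren2005,blondel2005,cao2008}. Following the influence of one agent until it covers the network is a standard technique in that setting \cite{blondel2005,cao2008}, where self-loops make the influenced set grow monotonically.

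The closest precedent for our argument is the work of Nowak \cite{nowak2015}, who replaced self-loops by permanent aperiodic subgraphs. The idea that such a subgraph stores influence and later delivers it to all agents downstream appears in Lemmas 14 and 16 of that paper, and observation ($*$) below is a version of it. Nowak's theorems require either a rooted permanent subgraph or a division into clusters in which only one designated agent per cluster listens to outsiders. Assumption~\ref{as:main} requires neither. The graph $\tilde{\mathcal{G}}$ is due to \cite{talebi2024multiplex}, as is the use of aperiodic classes to overcome the parity obstruction in this model. Our contribution is the short route from these ingredients to the theorem.

Two later papers treat related multiplex models. Talebi \cite{talebi2024switching} allows any activation period, assuming reciprocal links, a strongly connected union, and suitable odd cycles. The proof there also establishes connectivity and aperiodicity separately. Shiu and Naghizadeh \cite{shiu2026} study undirected layers that are merged or used in alternation. In the alternating case, their consensus result assumes that the product over one period is primitive. For the theorem considered here, we know of no earlier proof other than that of \cite{talebi2024multiplex}.

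\section{Model and Preliminaries}\label{sec:model}

\subsection{The multiplex network}

The model is that of \cite{talebi2024multiplex}. Layers 1 and 2 are directed graphs on the agent set $\mathcal{V}=\{1,\ldots,n\}$, $n\geq 2$, with self-loops allowed. A link $(j,i)$ means that $i$ listens to $j$. We then call $j$ a \emph{neighbor} of $i$, and $\delta_{i\alpha}$ denotes the set of neighbors of $i$ in layer $\alpha$. By convention, $\delta_{i2}:=\delta_{i1}$ for an agent without neighbors in layer 2. Agent $i$ is a \emph{leader in the union of both layers} if $\delta_{i1}=\delta_{i2}=\{i\}$.

The \emph{communication classes} of a directed graph are its strongly connected components. A class is \emph{closed} if it contains all neighbors of its members. It is \emph{aperiodic} if it has cycles and their lengths have greatest common divisor one. We say that $f$ \emph{feeds} $j$ if $f$ belongs to an aperiodic class of layer 1 and layer 1 has a path, possibly of length zero, from $f$ to $j$. We need one textbook fact (see \cite{levin2017}), whose proof we include for completeness.

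\begin{lemma}\label{lem:walks}
If $f$ feeds $j$, then layer 1 has walks from $f$ to $j$ of every sufficiently large length.
\end{lemma}

\begin{proof}
The lengths of closed walks at $f$ are closed under addition, so their differences form a subgroup of $\mathbb{Z}$. This subgroup contains the length of each cycle in the class of $f$, since a closed walk that visits the cycle can go around it once more. Hence it contains $1$, and there are closed walks at $f$ of lengths $a$ and $a+1$ for some $a\geq 1$. Every integer $s\geq a^2$ can be written as $s=ma+b=(m-b)a+b(a+1)$ with $0\leq b<a\leq m$, so there is a closed walk at $f$ of length $s$. Append a path from $f$ to $j$.
\end{proof}

\subsection{The adjacency matrices}

Let $[\mathcal{A}_\alpha]_{ij}=1/|\delta_{i\alpha}|$ if $j\in\delta_{i\alpha}$ and $[\mathcal{A}_\alpha]_{ij}=0$ otherwise. The matrix used at time $t\geq 1$ is
\begin{equation}\label{eqn:matrices}
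A(t)=\begin{cases}
\mathcal{A}_1, & t\text{ odd},\\
\frac{1}{2}(\mathcal{A}_1+\mathcal{A}_2), & t\text{ even},
\end{cases}
\end{equation}
and the two-step transition matrix is $C:=A(2)\mathcal{A}_1$. Under Assumption~\ref{as:main}.1 below, all these matrices are row stochastic. The \emph{graph of} $C$ has a link $(j,i)$ whenever $[C]_{ij}>0$. Thus $[C^\ell]_{ij}>0$ exactly when this graph has a walk of length $\ell$ from $j$ to $i$. A stochastic matrix is \emph{SIA} (stochastic, indecomposable, and aperiodic) if its powers converge to a matrix of rank one \cite{wolfowitz1963}. We write $\mathbf{1}$ for the all-ones vector and $\mathbf{e}_i$ for the $i$th unit vector.

\subsection{Agents' opinion dynamics}

The best responses in the coordination game of \cite{talebi2024multiplex} are given by
\begin{equation}\label{eqn:dynamics}
\mathbf{x}(t+1)=A(t+1)\mathbf{x}(t),\qquad t\geq 0,
\end{equation}
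where $x_i(t)$ is the opinion of agent $i$ at time $t$. In particular, $\mathbf{x}(2\ell)=C^\ell\mathbf{x}(0)$. Opinions lie in $[0,10]$ in \cite{talebi2024multiplex}, and we allow any real values. The following is Assumption 1 of that paper in our terminology.

\begin{assumption}\label{as:main}
\begin{enumerate}
\item Every agent has a neighbor in layer 1; an agent that would otherwise have none carries a self-loop.
\item The closed communication classes of layer 1 are all aperiodic.
\item Let $\tilde{\mathcal{G}}$ consist of the links of layer 1 and all links $(f,i)$ such that $f$ feeds some $j\in\delta_{i2}\setminus\{i\}$. Then $\tilde{\mathcal{G}}$ has a directed spanning tree. That is, it has a \emph{root} from which every agent can be reached.
\end{enumerate}
\end{assumption}

\section{Convergence of the Opinion Profile}\label{sec:convergence}

We first show that the initial opinion of a root eventually influences all agents simultaneously. This is the only step that uses Assumptions~\ref{as:main}.2 and~\ref{as:main}.3.

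\begin{lemma}\label{lem:spread}
Under Assumption~\ref{as:main}, let $r$ be a root of $\tilde{\mathcal{G}}$ and let $\mathbf{x}(0)=\mathbf{e}_r$. Then all entries of $\mathbf{x}(t)$ are positive for all sufficiently large $t$.
\end{lemma}

\begin{proof}
All opinions are non-negative. Call $i$ \emph{informed} at time $t$ if $x_i(t)>0$. By \eqref{eqn:matrices}, an agent informed at time $t$ informs its listeners in layer 1 at time $t+1$, and also its listeners in layer 2 if $t$ is odd. Lemma~\ref{lem:walks} therefore gives:
\begin{itemize}
\item[($*$)] If $f$ is ever informed and $f$ feeds $j$, then $j$ is informed at all sufficiently large times.
\end{itemize}

Let $(f,i)$ be a link of $\tilde{\mathcal{G}}$. If $f$ is ever informed, then so is $i$. This is immediate for a link of layer 1. For an added link, $f$ feeds some $j\in\delta_{i2}$; by ($*$), $j$ is informed at some odd time, and it then informs $i$. Since the root is informed at time $0$, every agent is informed at some time.

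Finally, every agent is fed by some agent: going upstream from class to class in layer 1 ends in a closed class, which is aperiodic. By ($*$) again, every agent is informed at all sufficiently large times.
\end{proof}

The next proposition comprises all assertions of Lemma 1 and Proposition 1 of \cite{talebi2024multiplex}.

\begin{Proposition}\label{prop:main}
Under Assumption~\ref{as:main}, there is a probability vector $\pi$ with the following properties.
\begin{enumerate}
\item For every $\mathbf{x}(0)$, the profile $\mathbf{x}(t)$ converges to $\bar{\mathbf{x}}:=\mathbf{1}\pi^\top\mathbf{x}(0)$. Moreover, $C^\ell\to\mathbf{1}\pi^\top$, so $C$ is SIA, and $\pi$ is its unique stationary distribution.
\item The set $\mathcal{Z}:=\{i:\pi_i>0\}$ is the only closed communication class of the graph of $C$, and it is aperiodic. The consensus value is thus a convex combination of the initial opinions in this class.
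\item If $u$ is a leader in the union of both layers, then $\pi=\mathbf{e}_u$, and all opinions converge to $x_u(0)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(1) By Lemma~\ref{lem:spread}, there are $L\geq 1$ and $\eta\in(0,1]$ such that every entry in column $r$ of $P:=C^L$ is at least $\eta$. Then $P-\eta\mathbf{1}\mathbf{e}_r^\top$ is non-negative with row sums $1-\eta$. Hence, for every real vector $\mathbf{y}$ and every $i$,
\begin{equation}\label{eqn:contraction}
\eta y_r+(1-\eta)\min_j y_j\;\leq\;[P\mathbf{y}]_i\;\leq\;\eta y_r+(1-\eta)\max_j y_j.
\end{equation}
The intervals $I(t):=[\min_i x_i(t),\max_i x_i(t)]$ are nested, because each update takes averages. By \eqref{eqn:contraction}, every $2L$ steps multiply their length by at most $1-\eta$. They therefore shrink to a point, to which all opinions converge.

This point depends linearly on $\mathbf{x}(0)$, so it equals $\pi^\top\mathbf{x}(0)$ for some vector $\pi$. It lies in $I(0)$, so $\pi$ is a probability vector. Even times give $C^\ell\to\mathbf{1}\pi^\top$, and passing to the limit in $C^{\ell+1}=C^\ell C$ gives $\pi^\top C=\pi^\top$. Any stationary distribution $\mu$ satisfies $\mu^\top=\mu^\top C^\ell\to\pi^\top$, so $\mu=\pi$.

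(2) If $i\in\mathcal{Z}$ and $[C]_{ij}>0$, then $\pi_j\geq\pi_i[C]_{ij}>0$. So the non-empty set $\mathcal{Z}$ contains all neighbors of its members. For $z\in\mathcal{Z}$ and any $i$, we have $[C^\ell]_{iz}\to\pi_z>0$, so the graph of $C$ has walks from $z$ to $i$ of every large length. Taking $i\in\mathcal{Z}$ shows that $\mathcal{Z}$ is a closed class, and taking $i=z$ shows that it is aperiodic. Taking $i$ in any closed class shows that this class contains $z$ and hence equals $\mathcal{Z}$.

(3) The opinion of $u$ never changes, so $\pi^\top\mathbf{x}(0)=x_u(0)$ for every $\mathbf{x}(0)$.
\end{proof}

The counterexample of \cite{talebi2024multiplex} illustrates the role of ($*$). It has three agents $p,q,r$ with $\delta_{p1}=\delta_{q1}=\{p\}$, $\delta_{r1}=\delta_{r2}=\{r\}$, $\delta_{p2}=\{q\}$, and $\delta_{q2}=\{r\}$. Starting from $\mathbf{e}_r$, agent $q$ is informed only at even times, whereas $p$ reads only the opinions that $q$ holds at odd times. Thus $p$ is never informed, although the union of the layers contains the path $r\to q\to p$. If $q$ also has a self-loop in layer 1, then $q$ feeds itself and $(q,p)$ becomes a link of $\tilde{\mathcal{G}}$. Now $q$ stays informed from time $2$ onwards and informs $p$ at time $4$.

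\section{Convergence Rate}\label{sec:rate}

The rate obtained in \cite[Section 4]{talebi2024multiplex} follows from Proposition~\ref{prop:main} by the usual spectral argument, which we include without any claim of novelty. Let $\lambda_2(C)$ be the largest modulus of the eigenvalues of $C$ that remain after one copy of the eigenvalue $1$ is deleted. We use Gelfand's formula \cite[Corollary 5.6.14]{horn2012}: for a linear operator $M$ on a finite-dimensional complex normed space, $\|M^\ell\|^{1/\ell}$ converges to the spectral radius of $M$.

\begin{Proposition}\label{prop:rate}
Under Assumption~\ref{as:main}, $\lambda_2(C)<1$. For each $q\in(\lambda_2(C),1)$, there is $U>0$ such that, for all $t$ and all $\mathbf{x}(0)$,
\[
\|\mathbf{x}(t)-\bar{\mathbf{x}}\|_\infty\leq 2Uq^{\lfloor t/2\rfloor}\|\mathbf{x}(0)\|_2.
\]
For each $\ell\geq 1$, some $\mathbf{x}(0)\in[0,10]^n$ has $\|\mathbf{x}(2\ell)-\bar{\mathbf{x}}\|_\infty\geq\frac{5}{2}\lambda_2(C)^\ell$. Hence the worst-case asymptotic convergence factor per step is $\lambda_2(C)^{1/2}$.
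\end{Proposition}

\begin{proof}
The subspace $H=\{\mathbf{y}\in\mathbb{C}^n:\pi^\top\mathbf{y}=0\}$ is invariant under $C$ and complementary to the span of $\mathbf{1}$. The restriction of $C$ to $H$ therefore has spectral radius $\lambda_2(C)$. Its powers tend to zero, so $\lambda_2(C)<1$. Gelfand's formula gives $U$ such that $\|C^\ell\mathbf{y}\|_\infty\leq Uq^\ell\|\mathbf{y}\|_\infty$ for all $\mathbf{y}\in H$ and $\ell\geq 0$. Take $\mathbf{y}=\mathbf{x}(0)-\bar{\mathbf{x}}$, for which $\|\mathbf{y}\|_\infty\leq 2\|\mathbf{x}(0)\|_2$. This proves the upper bound at even times. It also holds at odd times, since averaging cannot increase the error.

For the lower bound, choose an eigenvector $\mathbf{y}\in H$ with $\|\mathbf{y}\|_\infty=1$ whose eigenvalue has modulus $\lambda_2(C)$. The initial profiles $5(\mathbf{1}+\operatorname{Re}\mathbf{y})$ and $5(\mathbf{1}+\operatorname{Im}\mathbf{y})$ lie in $[0,10]^n$ and have limit $5\cdot\mathbf{1}$. Their errors at time $2\ell$ add up to at least $5\|C^\ell\mathbf{y}\|_\infty=5\lambda_2(C)^\ell$.
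\end{proof}

\section{Other Activation Schedules}\label{sec:schedules}

The proof of Lemma~\ref{lem:spread} uses the alternation of the layers only to know that a link of layer 2 will be active again. Counting the steps in that proof extends it to schedules that need not be periodic. By Lemma~\ref{lem:walks}, we can fix an integer $\kappa\geq 0$ such that, whenever $f$ feeds $j$, layer 1 has walks from $f$ to $j$ of every length at least $\kappa$.

\begin{Proposition}\label{prop:schedules}
Let the layers satisfy Assumption~\ref{as:main}, let $\beta\in(0,1)$, and let $g\geq 1$ be an integer. Replace \eqref{eqn:matrices} by any sequence of stochastic matrices such that $[A(t)]_{ij}\geq\beta$
\begin{itemize}
\item at every step, if $(j,i)$ is a link of layer 1;
\item at least once in any $g$ consecutive steps, if $(j,i)$ is a link of layer 2.
\end{itemize}
Then the dynamics \eqref{eqn:dynamics} converge to a consensus profile $\bar{\mathbf{x}}$. With $T=n(\kappa+g)$,
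\[
\|\mathbf{x}(t)-\bar{\mathbf{x}}\|_\infty\leq(1-\beta^T)^{\lfloor t/T\rfloor}\Big(\max_i x_i(0)-\min_i x_i(0)\Big).
\]
\end{Proposition}

\begin{proof}
Start from $\mathbf{e}_r$, where $r$ is a root of $\tilde{\mathcal{G}}$, and now call $i$ informed at time $t$ if $x_i(t)\geq\beta^t$. If $f$ is informed at time $t$, every agent that it feeds is informed at all times from $t+\kappa$ onwards. Hence, for every link $(f,i)$ of $\tilde{\mathcal{G}}$, agent $i$ is informed at some time not exceeding $t+\kappa+g$. Each agent is thus informed at some time not exceeding $(n-1)(\kappa+g)$. As each agent is fed by some agent, all are informed at time $T$.

This says that every entry in column $r$ of $A(T)\cdots A(1)$ is at least $\beta^T$. The hypotheses are invariant under shifts of time, so the same holds for every product of $T$ consecutive matrices. By \eqref{eqn:contraction}, the length of the nested intervals $I(t)$ is multiplied by at most $1-\beta^T$ every $T$ steps. The bound follows because $I(t)$ contains both the opinions at time $t$ and their common limit.
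\end{proof}

Different links of layer 2 may be active at different times. Proposition~\ref{prop:schedules} therefore also covers several intermittent layers, with their union in the role of layer 2.

\section{Conclusions}\label{sec:conclusions}

Under Assumption~\ref{as:main}, the consensus theorem of \cite{talebi2024multiplex} follows from the fact that aperiodic classes of layer 1 retain influence. Applied once, this fact carries the influence of the root to every agent. Applied again, it makes that influence present at all agents at the same time. Markov's contraction then yields the limit, and the limit determines the closed class and the role of a leader. The same reasoning covers activation schedules with bounded gaps and active weights bounded away from zero.

Assumption~\ref{as:main} is sufficient but not necessary for the alternating schedule, as the experiments in \cite{talebi2024multiplex} show. The proof points to one source of the gap: it makes an agent informed at all late times when a single odd time would be enough to cross a link of layer 2.

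\end{document}
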